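# An Exact Criterion for Lower Semicontinuity of the KKT Point Set in Quadratic Programs with at Most Two Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tam and Yen gave necessary conditions and, separately, sufficient conditions for the Karush–Kuhn–Tucker point set of a quadratic program to be lower semicontinuous under linear perturbations. We close the gap by an explicit criterion whenever a reduced Hessian at each isolated KKT point has at most two negative eigenvalues or no positive one. In this range, lower semicontinuity under linear perturbations is also equivalent to lower semicontinuity under perturbations of all the data. Both results fail for every other pair of numbers of positive and negative eigenvalues. For arbitrary programs we record a finite but less explicit test.

*Mathematics Subject Classification:* 90C20, 90C26, 90C31, 90C33.

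*Keywords:* Indefinite quadratic program, KKT point set, lower semicontinuity, inertia, Q-matrix.

## 1. Introduction

A Karush–Kuhn–Tucker (KKT) point of a nonconvex quadratic program can disappear under an arbitrarily small change of the data. Tam and Yen [13] studied this phenomenon when all the data vary, and Lee, Tam and Yen [9] when only the linear data vary. By [9, Theorem 2.1], lower semicontinuity of the KKT point set requires the Slater condition and a nonempty finite KKT point set. By [9, Theorem 2.2], these suffice if every KKT point also satisfies one of four conditions (c1)–(c4). Those conditions are not necessary.

Degree theory gives further sufficient conditions (Gowda and Pang [6]), and so does Morse theory (see [1]). Exact results are known for the stronger property of strong regularity [2]. The property considered here contains the problem of recognizing symmetric Q-matrices within the class $R_0$. Explicit descriptions of Q-matrices are available for symmetric copositive matrices [5], in order at most three [4], and for certain banded matrices [12]. In general one has tests based on covering the space by complementary cones [10, 11].

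The purpose of this paper is to find the missing necessary condition and to determine exactly for which inertias it is valid. No bound is imposed on the number of variables or constraints. Neither linear independence of the constraints nor uniqueness of multipliers is assumed.

Let $D\in R^{n\times n}$ be symmetric and $A\in R^{m\times n}$. The program under study is

$$\text{Minimize } f(x)=\tfrac12x^TDx+c^Tx\quad\text{subject to } x\in\Delta=\{x:Ax\ge b\}. \tag{1}$$

Its KKT point set $S(c,b)$ consists of the $x\in\Delta$ for which some multiplier $\lambda\ge0$ satisfies $Dx+c=A^T\lambda$ and $\lambda^T(Ax-b)=0$. We write $S(D,A,c,b)$ when the matrices vary too, with $D$ always symmetric. A multifunction is *lower semicontinuous* (l.s.c.) at a point if its value there is nonempty and every open set meeting that value meets all nearby values. The system $Ax\ge b$ is *regular* if $Ax>b$ is solvable.

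Section 2 proves the criterion (Theorem 2.3). Section 3 gives examples and shows that the restriction on the inertia is optimal (Theorem 3.1).

We put $[v,w]=v^TDw$, call $v$ *negative* if $[v,v]<0$, and write

$$N(X)=\{v\in X:[v,v]<0\}.$$

The same notation is used for any symmetric bilinear form on a finite-dimensional space $V$. The *radical* of $V$ is $\{v\in V:[v,V]=0\}$. The Euclidean projection onto a closed convex set $G$ is $P_G$. A space is *acyclic* if it has the integral homology of a point. The empty set is neither acyclic nor contractible.

## 2. Main Results

Let $x\in S(c,b)$, and let $I(x)$ be its set of active indices. The critical cone is

$$C=\{v:A_{I(x)}v\ge0,\ (Dx+c)^Tv=0\}.$$

Put $L=\operatorname{span}C$ and $\ell=C\cap(-C)$, and define

$$E=\{v\in L:[v,\ell]=0\},\qquad C_1=C\cap E,\qquad C_2=\{w\in L:[w,v]\le0\ \ \forall v\in C\}.$$

Both $C_1$ and $C_2$ are polyhedral cones in $E$. The *reduced Hessian* is the restriction of the form to $E$. Its numbers of positive and negative eigenvalues are denoted by $\nu_+(x)$ and $\nu_-(x)$. The criterion uses three conditions:

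- **(k1)** $v^TDv\ge0$ for all $v\in C_1$;
- **(k2)** $w^TDw\ge0$ for all $w\in C_2$;
- **(k3)** the set $N(C_1)$ has at least two connected components.

The hypothesis on the inertia is:

- **(H)** every isolated point $x$ of $S(c,b)$ satisfies $\nu_-(x)\le2$ or $\nu_+(x)=0$.

We use Robinson's reduction lemma [3, Lemma 2E.4]. It says that, near $(x,-Dx-c)$, the graph of the normal cone mapping of $\Delta$ is a translate of the graph of the normal cone mapping of $C$ near the origin. Thus, for small $v$ and $p$, we have $x+v\in S(c+p,b)$ if and only if

$$v\in C,\qquad (Dv+p)^Tv'\ge0\ \ \forall v'\in C,\qquad (Dv+p)^Tv=0. \tag{2}$$

In particular, $x$ is isolated in $S(c,b)$ if and only if

$$v\in C\cap(-C_2),\quad [v,v]=0\quad\Longrightarrow\quad v=0. \tag{3}$$

Let $L_0$ be the radical of $L$. It is contained in the radical of $E$. The bipolar theorem in $L/L_0$ gives

$$\{v\in L:[v,w]\le0\ \ \forall w\in C_2\}=C+L_0. \tag{4}$$

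The following separation lemma is the key step, and is where the number two enters.

**Lemma 2.1.** *Let the form on $V$ have at most two negative eigenvalues. Let $X,Y\subset V$ be nonempty sets of negative vectors such that $X$ is connected and $[v,w]\le0$ for all $v\in X$, $w\in Y$. Then some negative vector $u\in V$ satisfies $[u,v]\le0$ for all $v\in X\cup Y$.*

*Proof.* After factoring out the radical, we may assume that $V=R^r\times R^k$ with $k\in\{1,2\}$, and that $[v,v]=\|y\|^2-\|z\|^2$ for $v=(y,z)$. For an $r\times k$ matrix $B$ of operator norm less than one, put $\zeta_B(y,z)=z-B^Ty$. If $t\ne0$, then $(Bt,t)$ is negative and

$$[(Bt,t),v]=-t^T\zeta_B(v). \tag{5}$$

It therefore suffices to find $B$ such that $\zeta_B(X\cup Y)$ lies in a half-space $\{z:t^Tz\ge0\}$ with $t\ne0$.

The map $\zeta_B$ vanishes at no negative vector. For $v\in X$, $w\in Y$ and $\gamma>0$, the vector $v+\gamma w$ is negative. Hence $\zeta_B(v)$ and $\zeta_B(w)$ never point in opposite directions. If $k=1$, all these numbers have the same sign, and we are done.

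Let $k=2$, and fix $v_0\in X$ and $w_0\in Y$. Every negative vector $(y,z)$ equals $(Bz,z)$ for $B=yz^T/\|z\|^2$, which has norm less than one. Choose such matrices $B_0$ for $w_0$ and $B_1$ for $v_0$. For $s\in[0,1]$, put $B_s=(1-s)B_0+sB_1$ and $\zeta_s=\zeta_{B_s}$.

The signed angle $\theta_s(v,w)\in(-\pi,\pi)$ from $\zeta_s(v)$ to $\zeta_s(w)$ is continuous on $[0,1]\times X\times Y$. Define

$$\alpha_s(v)=\theta_s(v_0,w_0)-\theta_s(v,w_0),\qquad \beta_s(w)=\theta_s(v_0,w).$$

These are arguments of $\zeta_s(v)$ and $\zeta_s(w)$, measured from $\zeta_s(v_0)$. The number $\beta_s(w)-\alpha_s(v)-\theta_s(v,w)$ is a multiple of $2\pi$, is continuous in $v$, and vanishes at $v_0$. As $X$ is connected, it vanishes identically. Therefore

$$|\beta_s(w)-\alpha_s(v)|<\pi\qquad(v\in X,\ w\in Y). \tag{6}$$

Let $\omega_X(s)$ and $\omega_Y(s)$ be the diameters of $\alpha_s(X)$ and $\beta_s(Y)$. Both are suprema of continuous functions of $s$, and (6) gives $\omega_X+\omega_Y\le2\pi$. So the sets $\{\omega_X\le\pi\}$ and $\{\omega_Y\le\pi\}$ are closed and cover $[0,1]$.

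Both sets are nonempty. By (5) applied to $w_0$, the set $\zeta_0(X)$ lies in a closed half-plane. Since $\alpha_0(X)$ is an interval, $\omega_X(0)\le\pi$. By (5) applied to $v_0$, the set $\zeta_1(Y)$ lies in a closed half-plane with $\zeta_1(v_0)$ in its interior. The arguments in $(-\pi,\pi)$ of that half-plane form one interval of length $\pi$, so $\omega_Y(1)\le\pi$.

Since $[0,1]$ is connected, some $s$ belongs to both sets. By (6), the set $\alpha_s(X)\cup\beta_s(Y)$ then has diameter at most $\pi$. Thus $\zeta_s(X\cup Y)$ lies in a closed half-plane. ■

**Theorem 2.1** (Necessary conditions). *Suppose that $c'\mapsto S(c',b)$ is l.s.c. at $c$. Then $S(c,b)$ is nonempty and finite, and every $x\in S(c,b)$ with $\nu_-(x)\le2$ or $\nu_+(x)=0$ satisfies one of* (k1)–(k3).

*Proof.* Nonemptiness holds by definition. For finiteness we adapt the genericity argument of [9]. A KKT point in the relative interior of a face $F$ of $\Delta$ is a stationary point of the objective on $\operatorname{aff}F$. If the form is degenerate on the direction space of $F$, such stationary points can exist only for $c'$ in an affine hyperplane. Otherwise there is exactly one, $x_F(c')$, and it is affine in $c'$. Letting $c'\to c$ outside these finitely many hyperplanes shows that every point of $S(c,b)$ is one of the points $x_F(c)$.

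Now let $x$ be as in the statement, so that (3) holds, and suppose that (k1)–(k3) all fail. We claim that some $u\in E$ satisfies

$$[u,u]<0,\qquad [u,v]\le0\quad\text{for all }v\in N(C_1)\cup N(C_2). \tag{7}$$

If $\nu_-(x)\le2$, this is Lemma 2.1 with $V=E$, $X=N(C_1)$ and $Y=N(C_2)$.

Let $\nu_+(x)=0$, and take $v\in N(C_1)$. Suppose that $[v,C_2]=0$. By (4), there is $v'\in C$ with $v+v'\in L_0$. Since $C\cap L_0=\{0\}$ by (3), we get $v\in\ell\cap E$. Then $[v,v]=0$, a contradiction. Hence $[v,w]<0$ for some $w\in C_2$.

The quotient of $E$ by its radical is Euclidean for the form $-[\cdot,\cdot]$. The image $G$ of $C_1$ in it is not a subspace, because $[\cdot,w]$ is nonpositive and not identically zero on $G$. So $G$ is the orthogonal sum of a subspace and a nonzero pointed cone. Take the point of least norm in the convex hull of the unit vectors of that pointed cone. It is a nonzero element of $G$ whose inner product with every element of $G$ is nonnegative. Any preimage $u\in C_1$ of this point satisfies (7).

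Put $p=Du$, and suppose that $v$ solves (2). Then $w=-u-v$ lies in $C_2$ and $[v,w]=0$. Since $u,w\in E$, we have $v\in C_1$. From $[v,v]+[w,w]=[u,u]<0$, one of $v,w$ is negative. Call it $e$. Then $[u,e]=-[e,e]>0$, contrary to (7).

So (2) has no solution for $p$, and by homogeneity none for $tp$ with $t>0$. Consequently $S(c+tp,b)$ misses a fixed neighborhood of $x$ for all small $t>0$. This contradicts lower semicontinuity. ■

Sufficiency needs two lemmas, neither of which restricts the inertia. The first combines Moreau's decomposition with Alexander duality.

**Lemma 2.2.** *Let $G\subset V$ be a polyhedral convex cone and $G^\circ=\{w\in V:[w,v]\le0\ \forall v\in G\}$. Suppose that every $v\in G\cap(-G^\circ)$ with $[v,v]=0$ lies in the radical of $V$. Then $N(G)$ is acyclic if and only if $N(G^\circ)$ is acyclic.*

*Proof.* Factoring out the radical preserves the hypothesis. It also preserves the homotopy type of $N(G)$ for every polyhedral cone $G$. Indeed, the fibers of the quotient map in $G$ are convex, the form is constant on each, and their points of least norm give a continuous section by Hoffman's error bound.

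We may therefore assume that $V=R^r\times R^k$ and $[v,v]=\|y\|^2-\|z\|^2$. The case $k=0$ is trivial. For $t\in R^k$ put $\hat t=(0,2t)$ and

$$\Phi(v,t)=[v,v]+2\|z-t\|^2=\|v-\hat t\|^2-2\|t\|^2,$$

$$\varphi(t)=\operatorname{dist}(\hat t,G)^2-2\|t\|^2.$$

Consider the set $\{(v,t)\in G\times R^k:\Phi(v,t)<0\}$. Moving $t$ linearly to $z$ deformation retracts it onto a copy of $N(G)$. Moving $v$ linearly to $P_G(\hat t)$ deformation retracts it onto a copy of $\{\varphi<0\}$. Hence $N(G)\simeq\{\varphi<0\}$.

The reflection $(y,z)\mapsto(y,-z)$ preserves the form and carries $G^\circ$ to the Euclidean polar $G^-$. Moreau's decomposition gives

$$\operatorname{dist}(\hat t,G)^2+\operatorname{dist}(\hat t,G^-)^2=4\|t\|^2.$$

So the function associated with $G^-$ is $-\varphi$, and $N(G^\circ)\simeq\{\varphi>0\}$.

The function $\varphi$ is $C^1$ and positively homogeneous of degree two. Its gradient is $4(t-z)$, where $v=(y,z)=P_G(\hat t)$. If the gradient vanishes at some $t\ne0$, then $v\ne0$ and $v-\hat t=(y,-z)$. The optimality conditions of the projection then give $-v\in G^\circ$ and $[v,v]=0$, which is excluded. By Euler's identity, zero is therefore a regular value of $\varphi$ on the sphere $S^{k-1}$.

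If $\varphi$ has no zero on a sphere on which it takes only one sign, one of the two sets is empty and the other is the whole sphere. Then neither is acyclic. In every other case $\varphi$ takes both signs, by regularity. Then $\Sigma=\{t\in S^{k-1}:\varphi(t)\ge0\}$ is a nonempty proper compact submanifold with boundary, homotopy equivalent to its interior. Alexander duality [7, Theorem 3.44],

$$\widetilde H_i(S^{k-1}\setminus\Sigma)\cong\widetilde H^{k-2-i}(\Sigma),$$

completes the proof. ■

The second lemma is a form of the classical principle that topologically nontrivial critical points survive perturbation (see [1]). We claim no novelty for the principle, but include a proof because the constraints move.

**Lemma 2.3.** *Let $Ax\ge b$ be regular, let $\bar x$ be an isolated KKT point with critical cone $C$, and suppose that $N(C)$ is not contractible. Then every neighborhood of $\bar x$ meets $S(D',A',c',b')$ for all data sufficiently close to $(D,A,c,b)$.*

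*Proof.* Translate so that $\bar x=0$. Suppose that programs $(f_k,\Delta_k)$, with data converging to those of (1), have no KKT point in the ball $\|x\|\le\delta$. We show that $N(C)$ is contractible.

Take $\rho$ larger than the norms of all the Hessians, and put

$$d_k(x)=P_{\Delta_k}\big(x-\rho^{-1}\nabla f_k(x)\big)-x.$$

Define $d$ in the same way for (1). The zeros of these maps are the KKT points. Regularity gives $\Delta_k\to\Delta$ in the Painlevé–Kuratowski sense. Hence $P_{\Delta_k}\to P_\Delta$ and $d_k\to d$ uniformly on bounded sets. The map $d$ is piecewise affine with an isolated zero at $0$. After decreasing $\delta$, there is thus $\kappa>0$ with $\|d(x)\|\ge2\kappa\|x\|$ for $\|x\|\le\delta$.

The forward flow of the Lipschitz field $d_k$ leaves $\Delta_k$ invariant. In $\Delta_k$, the projection inequality gives

$$\tfrac{d}{dt}f_k(x(t))\le-\rho\|d_k(x(t))\|^2. \tag{8}$$

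Let $Z\subset N(C)$ be compact, possibly empty. By scaling, assume that $\|v\|\le1/2$ on $Z$. Choose $a>0$ with $[v,v]\le-4a$ on $Z$. Put $Q=\operatorname{conv}(Z\cup\{0\})$ and $\sigma=1+(\rho+a)/(\rho\kappa)$. For $\tau>0$ let

$$W=\{x\in\Delta:\|x\|\le\sigma\tau,\ f(x)\le-a\tau^2\}.$$

For $x\in W$ we have $c^Tx\ge0$, and therefore $[x,x]\le-2a\tau^2$ and $c^Tx=O(\tau^2)$. Hoffman's bound gives $\|x-P_Cx\|=O(\tau^2)$. Hence $[P_Cx,P_Cx]\le-2a\tau^2+O(\tau^3)$, uniformly on $W$. Fix $\tau$ so small that $P_C(W)\subset N(C)$, $\tau Q\subset\Delta$ and $\sigma\tau<\delta$.

Define $W_k$ like $W$, using $f_k$ and $\Delta_k$, and put $j(v)=P_{\Delta_k}(\tau v)$. By compactness and uniform convergence, we can fix $k$ such that:

1. $P_C(W_k)\subset N(C)$;
2. $\|d_k(x)\|\ge\kappa\tau$ for $\tau\le\|x\|\le\delta$;
3. $\|j(v)\|\le\tau$ and $f_k(j(v))\le\rho\tau^2$ for $v\in Q$;
4. for $v\in Z$, we have $f_k(j(v))<-a\tau^2$, and the segment from $\tau v$ to $P_Cj(v)$ lies in $N(C)$.

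For $v\in Q$, follow the flow from $j(v)$ until the first time that $f_k\le-a\tau^2$. By (8) and items 2 and 3, the length travelled in the shell $\tau\le\|x\|\le\delta$ is at most $(\sigma-1)\tau$. So the trajectory stays in the ball $\|x\|\le\sigma\tau$.

Since $\|d_k\|$ has a positive minimum on the ball $\|x\|\le\delta$, (8) shows that the stopping time is finite and continuous in $v$. The endpoints define a continuous map $h:Q\to W_k$ with $h=j$ on $Z$.

Thus $P_Ch$ maps the convex set $Q$ into $N(C)$, and in particular $N(C)\neq\emptyset$. By item 4, its restriction to $Z$ is homotopic to the inclusion. So every compact subset of $N(C)$ contracts to a point in $N(C)$. As an open subset of a polyhedron, $N(C)$ is triangulable, and Whitehead's theorem shows that it is contractible. ■

**Theorem 2.2** (Sufficient conditions). *Let $Ax\ge b$ be regular, and let $S(c,b)$ be nonempty and finite. If every KKT point satisfies one of* (k1)–(k3), *then $(D',A',c',b')\mapsto S(D',A',c',b')$ is l.s.c. at $(D,A,c,b)$.*

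*Proof.* By Lemma 2.3, it suffices to show that if $N(C)$ is contractible at an isolated KKT point, then (k1)–(k3) all fail there.

By (3), Lemma 2.2 applies to $C$ in $L$. So $N(C_2)$ is acyclic.

By (4), the polar of $C_2$ in $E$ is $C_1+L_0$. Suppose that $w\in C_2$, $[w,w]=0$ and $-w=v+e$ with $v\in C_1$, $e\in L_0$. Then $-v\in C_2$ and $[v,v]=0$, so $v=0$ by (3), and $w\in L_0$. Lemma 2.2 therefore applies to $C_2$ in $E$, and $N(C_1+L_0)$ is acyclic.

The cones $C_1$ and $C_1+L_0$ have the same image modulo the radical of $E$, so $N(C_1)$ is acyclic too. Hence $N(C_1)$ and $N(C_2)$ are nonempty and $N(C_1)$ is connected. ■

**Theorem 2.3** (Characterization of lower semicontinuity). *Under* (H), *the following are equivalent.*

(a) *$S(\cdot,\cdot)$ is l.s.c. at $(c,b)$.*

(b) *$Ax\ge b$ is regular and $S(\cdot,b)$ is l.s.c. at $c$.*

(c) *The KKT point set is l.s.c. at $(D,A,c,b)$ with respect to all the data.*

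(d) *$Ax\ge b$ is regular, $S(c,b)$ is nonempty and finite, and every KKT point satisfies one of* (k1)–(k3).

*The implications* (d)⇒(c)⇒(a)⇒(b) *hold without* (H).

*Proof.* Theorem 2.2 gives (d)⇒(c), and (c)⇒(a) is immediate. An irregular system becomes infeasible when all components of $b$ are increased, so (a)⇒(b). Theorem 2.1 gives (b)⇒(d) under (H). ■

For a multiplier $\lambda$ of $x$, let $K$ and $J$ be the sets of active indices with $\lambda_i>0$ and $\lambda_i=0$, respectively. Hypothesis (H) holds in each of the following cases:

- $D$ has at most two negative eigenvalues;
- $D$ is negative semidefinite;
- $n\le3$;
- every KKT point has a multiplier with $|J|\le3$.

For the last case, note that $\ell=L\cap\ker A_J$, and that $\ell\cap L_0=\{0\}$ at an isolated point. Hence $\dim E=\dim L-\dim\ell\le3$.

The sufficient conditions of [9] are special cases of (k1) and (k2):

- Condition (c1), local optimality, implies (k1).
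- Conditions (c2) and (c3) have $J=\emptyset$. Then $C$ is a subspace and $C_2=L_0$, so (k2) holds without any linear independence assumption. Here (c2) is read as $J=K=\emptyset$, as in its proof in [9].
- Under (c4), or under the supplementary condition (c5) of [9], we have $L=\ker A_K$. Each $w\in C_2$ then satisfies $[w,w]=\mu^TS_J\mu$ for some $\mu\ge0$, where $S_J$ is the Schur complement assumed there to be positive definite. So (k2) holds.

Conditions (k1)–(k3) can be examined by convex programming. Choose linear maps $y,z$ on $E$ such that $[v,v]=\|y(v)\|^2-\|z(v)\|^2$ and $z(v)\in R^{\nu_-(x)}$. A vector $t$ belongs to $z(N(C_i))$ exactly when

$$\min\{\|y(v)\|^2:v\in C_i,\ z(v)=t\}<\|t\|^2.$$

On $N(C_i)$ the map $z$ has convex fibers and is open onto its image, so it preserves the number of components. When $\nu_-(x)=1$, only $t=\pm1$ need be tested. When $\nu_-(x)=2$, the vector $t$ runs over a circle.

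Outside (H), a necessary and sufficient test results from combining complementary cones [10] with the genericity argument of [9]. Put

$$M_I=\begin{pmatrix}D&-A_I^T\\A_I&0\end{pmatrix}.$$

Let $\mathcal B(x)$ consist of the sets $I\subset I(x)$ such that $\det M_I\ne0$ and $x$ has a multiplier $\lambda$ vanishing outside $I$. This multiplier is unique. For $(p,q)\in R^n\times R^m$, write $(v,\mu)=M_I^{-1}(-p,q_I)$, and define

$$\Gamma_I(x)=\{(p,q):\ \mu_i\ge0\ \ (i\in I,\ \lambda_i=0),\quad A_iv\ge q_i\ \ (i\in I(x)\setminus I)\}.$$

**Proposition 2.1.** *For an arbitrary program* (1), *property* (a) *holds if and only if $S(c,b)\neq\emptyset$ and, for every $x\in S(c,b)$, the cones $\Gamma_I(x)$ with $I\in\mathcal B(x)$ cover $R^n\times R^m$.*

*Proof.* If $(p,q)\in\Gamma_I(x)$ is small, then $x+v\in S(c+p,b+q)$, with multiplier $\lambda_I+\mu$ extended by zero. Since $\|v\|=O(\|(p,q)\|)$, the condition is sufficient.

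Conversely, assume (a) and fix $x\in S(c,b)$. Let $\Omega$ be the union of the proper subspaces $\{(p,q):(-p,q_I)\in\operatorname{range}M_I\}$ over all $I$ with $\det M_I=0$. Take $(p,q)\notin\Omega$. Then $(c+tp,b+tq)\notin\Omega$ for all but finitely many $t$.

Choose such values $t_k\downarrow0$ and corresponding KKT pairs $(x^k,\lambda^k)$ with $x^k\to x$. After passing to a subsequence, all $\lambda^k$ have the same support $I$. Then

$$M_I(x^k,\lambda_I^k)=(-c-t_kp,\ b_I+t_kq_I),$$

so $M_I$ is nonsingular and $(x^k,\lambda_I^k)=(x,\lambda_I)+t_k(v,\mu)$ for some $\lambda_I\ge0$. It follows that $I\in\mathcal B(x)$ and $(p,q)\in\Gamma_I(x)$. The union of the cones is closed and contains a dense set, so it is the whole space. ■

## 3. Examples

The first example shows how Theorem 2.1 produces a destabilizing perturbation.

**Example 3.1** (see [9, Example 3.1]). Let $D=\operatorname{diag}(-1,-2)$, $c=(1,0)$ and $\Delta=\{x\ge0:x_1+x_2\le2\}$. At the KKT point $(1,0)$ we have $C=R\times R_+$ and $C_1=C_2=\{0\}\times R_+$. So (k1)–(k3) all fail. The vector $u=(0,1)$ satisfies (7), and $Du=(0,-2)$ is the direction of the perturbation used in [9].

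From now on $A$ is the identity matrix and $b=c=0$. Then $C=C_1=R^n_+$ and $E=R^n$ at the origin. The set $S(c',b')-b'$ is the solution set of

$$x\ge0,\qquad Dx+q\ge0,\qquad x^T(Dx+q)=0, \tag{9}$$

where $q=c'+Db'$. One calls $D$ a *Q-matrix* if (9) is solvable for every $q$, and an *$R_0$-matrix* if zero is the only solution for $q=0$.

By normalizing sequences of solutions, one sees that the class $R_0$ is open and that solutions are locally bounded in $(D,q)$ on it. Hence the Q-matrices are closed relative to $R_0$, and for $D\in R_0$ property (a) holds exactly when $D$ is a Q-matrix. Theorem 2.3 now yields the following.

**Corollary 3.1.** *A symmetric $R_0$-matrix $D$ with at most two negative eigenvalues is a Q-matrix if and only if $D$ is copositive, or $Dw\ge0$ implies $w^TDw\ge0$, or $N(R^n_+)$ has at least two components.*

The next example needs (k3).

**Example 3.2** (the matrix is from [10]). Let $n=3$, and let $D$ have diagonal entries $-1$ and off-diagonal entries $2$. Its eigenvalues are $3,-3,-3$. For nonzero $x\ge0$, at most one component of $Dx$ is nonpositive. It follows that $D\in R_0$, and that the conditions $(Dx)_i<0$ split $N(R^3_+)$ into three disjoint nonempty open sets. So (k3) holds, and (a)–(d) are valid.

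Conditions (k1) and (k2) fail, since $D$ and $D^{-1}$ have diagonal entries $-1$ and $-1/9$. Thus none of the conditions of [9] applies.

With three negative eigenvalues the criterion is no longer necessary.

**Example 3.3.** Let $n\ge5$, and let $D=M=(m_{ij})$ be symmetric with

$$m_{ii}=-6,\qquad m_{i,i+1}=5,\qquad m_{i,i+2}=7,\qquad m_{ij}\ge7\ \ (|i-j|\ge3). \tag{10}$$

We show that (a) holds and (d) fails.

*The matrix is $R_0$.* Let $x\ge0$ be nonzero. If $(Mx)_i\le0$, then $x_i>0$ and $6x_i\ge m_{ij}x_j$ for all $j\ne i$. Two such indices $i,j$ must have $m_{ij}\le6$. Hence

$$\{i:(Mx)_i\le0\}\text{ is contained in a pair of consecutive indices.} \tag{11}$$

The principal submatrix on such a pair is negative definite. So (9) has no nonzero solution for $q=0$.

*It is a Q-matrix.* By homogeneity, let $\max_i|q_i|=1$. For $|i-j|\in\{1,2\}$ put $s_{ij}=(q_i+q_j)/(6-m_{ij})$, and let $\eta$ be the largest of these numbers. We have

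$$s_{i,i+1}+s_{i+2,i+3}+s_{i,i+2}+s_{i+1,i+3}=0\qquad(1\le i\le n-3).$$

Since $n\ge5$, every $s_{ij}$ occurs in one of these identities. Thus $|q_i+q_j|\le3\eta$ whenever $|i-j|\in\{1,2\}$. Applying this to three consecutive indices gives $2|q_i|\le9\eta$ for all $i$. Hence $\eta\ge2/9$.

Choose $i,j$ with $s_{ij}=\eta$, and let $x$ be supported on $\{i,j\}$ with

$$x_i+x_j=\eta,\qquad x_i-x_j=\frac{q_i-q_j}{6+m_{ij}}.$$

Then $x\ge0$, because $|x_i-x_j|\le2/11<\eta$. The components $i$ and $j$ of $Mx+q$ vanish, and all the others are at least $5\eta-1>0$. So $x$ solves (9).

*Conditions* (k1)–(k3) *fail.* The relatively open sets $U_i=\{x\in N(R^n_+):(Mx)_i<0\}$ cover $N(R^n_+)$. The set $U_i$ is star-shaped about the unit vector $e_i$, and $U_i\cap U_{i+1}$ is star-shaped about $e_i+e_{i+1}$. By (11), all other intersections are empty. The nerve theorem [7, Corollary 4G.3] shows that $N(R^n_+)$ is homotopy equivalent to a path, hence contractible. By the proof of Theorem 2.2, (k1)–(k3) all fail.

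A concrete instance is

$$M=\begin{pmatrix}-6&5&7&16&104\\5&-6&5&7&16\\7&5&-6&5&7\\16&7&5&-6&5\\104&16&7&5&-6\end{pmatrix}. \tag{12}$$

This matrix annihilates $(2,-7,-7,-7,2)$. Its form equals $2$ at $e_1+e_3$, and equals $-2(110\alpha^2+22\alpha\beta+13\beta^2)-6\gamma^2$ at $(\alpha,\beta,\gamma,-\beta,-\alpha)$. So it has exactly one positive and three negative eigenvalues.

**Theorem 3.1** (Optimality of the inertia hypothesis). *For all integers $r\ge1$ and $s\ge3$ there is a program* (1) *with $S(c,b)=\{0\}$, $\nu_+(0)=r$ and $\nu_-(0)=s$ that satisfies* (a) *but neither* (c) *nor* (d).

*Proof.* A direct sum with an identity matrix affects neither the $R_0$-property nor the Q-property, so it suffices to treat $r=1$.

For $s=3$, start from (12). For $s\ge4$, start from (10) with $n=s+1$ and all remaining entries equal to $7$. That matrix is $7\mathbf 1\mathbf 1^T-13I-2P$, where $I$ is the identity and $P$ is the adjacency matrix of a path. It is negative definite on $\mathbf 1^\perp$ and positive at $e_1+e_3$. So it has one positive and $s$ negative eigenvalues.

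For $k=n,n-1,\dots,2$ in turn, let $t$ run from $0$ to $1$. Let $T$ have the columns $e_1,\dots,e_{k-1}$, followed by $n-k+1$ copies of $g=(1-t)e_k+te_{k-1}$. This gives a continuous path of upper triangular matrices with nonnegative diagonal. It runs from $I$ to the matrix all of whose columns are $e_1$.

Every $T^TMT$ on this path is $R_0$. The last one has all entries $-6$, so we may assume that $t<1$. Suppose that $\xi\ne0$ solves (9) for $T^TMT$ and $q=0$. Then $x=T\xi$ is nonnegative and nonzero, and $x^TMx=0$. There are two cases.

- If $\xi_j=0$ for all $j\ge k$, then $Mx$ vanishes on the support of $x$.
- Otherwise $g^TMx=0$ and $(Mx)_{k-1}\ge0$, so $(Mx)_k\le0$. Moreover $(Mx)_j=0$ for each $j\le k-2$ with $x_j>0$.

In both cases (11) confines the support of $x$ to two consecutive indices. This gives $x^TMx<0$, a contradiction.

Parametrize the path as $T_\tau$, $\tau\in[0,1]$. By compactness and the openness of $R_0$, there is $\varepsilon>0$ such that all the matrices

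$$D_\tau=(T_\tau+\varepsilon I)^TM(T_\tau+\varepsilon I)$$

are $R_0$ and all entries of $D_1$ are negative. Each $D_\tau$ is congruent to $M$, so it has the required inertia.

Now $D_0$ is a Q-matrix and $D_1$ is not. Hence there is a largest $\tau_*<1$ for which $D_{\tau_*}$ is a Q-matrix. The program with $D=D_{\tau_*}$ satisfies (a). For each $\tau>\tau_*$ there is $q_\tau$ for which (9) with $D_\tau$ has no solution, and $q_\tau$ can be scaled to be arbitrarily small. So (c) fails, and (d) fails by Theorem 2.2. ■

These counterexamples have at least five active constraints with zero multiplier, whereas Theorem 2.3 covers every program with at most three at each KKT point. The case of four such constraints with $(\nu_+,\nu_-)=(1,3)$ is not decided here, apart from the general test of Proposition 2.1.
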